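# Covariance estimation by selection among all non-negative definite tapers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent copies of a centred process, $N$ in number, are observed at $n$ fixed points and expanded in an orthonormal basis. A taper is a non-negative definite matrix with diagonal at most one, and its entrywise product with the sample covariance is again a covariance. These products include the least squares estimators attached to all $2^n$ subsets of the basis. Under a known $L_\nu$–$L_2$ bound on the marginals, with $\nu>4$, we construct an estimator whose Frobenius risk is at most $1+\varepsilon$ times that of the best taper, plus $\|\Sigma\|^2/N$ times a fixed, very large power of $\log(nN)/\varepsilon$. Thus, in contrast with regression, no logarithm multiplies the oracle risk. Lower bounds show that this fails for arbitrary entrywise multipliers and for arbitrary non-orthogonal bases. For Gaussian data with spectral norm at most one, the remainder can be taken of order $n\log n/N$ for fixed $\varepsilon$, which is optimal when $n$ grows at most polynomially in $N$.

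**Keywords**: Model selection, Covariance estimation, Tapering, Ideal adaptation, Oracle inequality.
**Subject Class. MSC**: 62G05, 62H12, 62C20.

## 1 Introduction

Estimated covariances are the input of kriging, data assimilation and principal component analysis. These uses require a non-negative definite (n.n.d.) estimate. In this paper we show that this requirement, usually seen as an obstacle, makes possible a form of adaptation that is impossible in regression.

Consider a centred real process on a subset of $\mathbb R^d$, and suppose that $N$ independent copies are observed at fixed points $t_1,\dots,t_n$. Let $g_1,\dots,g_n$ be functions whose vectors of values at these points form an orthonormal basis of $\mathbb R^n$, for instance a discrete Fourier or wavelet basis. Let $\mathbf x_1,\dots,\mathbf x_N$ be the coefficient vectors, let $\Sigma$ be their covariance, and put $S=N^{-1}\sum_k\mathbf x_k\mathbf x_k^T$.

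Bigot, Biscay, Loubes and Muñiz [5] attach to a subset $m$ of basis functions, not necessarily orthogonal, the least squares estimator $\Pi_mS\Pi_m$, where $\Pi_m$ projects onto their span. They choose $m$ by penalization. Their bound on the quadratic risk needs more than eight moments and has a leading constant bounded away from one. Its remainder is a sum over the models, which can be exponential in $n$ when all subsets compete. Data-driven criteria were later studied in [8, 19], and a group Lasso in [6].

How closely can one approach the best of all subsets? In regression, a factor of order $\log n$ is lost, even when the best subset is polynomially large [12, 13]. We show that for covariances the factor is $1+\varepsilon$, up to a nearly parametric remainder. The assumption is an $L_\nu$–$L_2$ bound on the marginals with $\nu>4$, and no structure is imposed on $\Sigma$.

The result holds for a much larger oracle, which may multiply $S$ entrywise by any n.n.d. matrix with diagonal at most one. This family has dimension $n(n+1)/2$. Besides subsets, it contains all block-diagonal restrictions, shrinkage towards the diagonal [21], and tapering by any correlation function for any arrangement of the variables in space.

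Minimizing the risk over a taper was considered by Furrer and Bengtsson [15]. Optimal tapering rates are known when the order of the variables is given [11]. Thresholding [4, 10] needs no order, but its bounds carry a logarithmic factor, which is unavoidable over sparsity classes [20]. To our knowledge, no earlier result attains the best subset or the best taper with a leading constant close to one and a remainder of order $\|\Sigma\|^2/N$ up to logarithms.

The construction borrows three ideas: the greedy approximation of Frieze and Kannan [14], exhaustive sampling [1], and the addition of a calibration step to such an iteration [17]. Its deterministic core, Proposition 4.1, is related in spirit to the converse mixing lemma [7] and to results on dense submatrices of matrices with bounded factorization norm [2].

Section 2 describes the framework. Section 3 states the oracle inequalities and the lower bounds. Section 4 gives the construction and its tools. All proofs are in the Appendix.

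## 2 Taper Selection for Covariance Estimation

### 2.1 Notations and preliminary definitions

We write $\langle A,B\rangle=\mathrm{Tr}(AB^T)$, $\|A\|$ for the Frobenius norm, $\|A\|_{op}$ for the spectral norm and $A\circ B$ for the entrywise product. The letters $C$ and $c_0$ denote positive absolute constants that may change from line to line.

Given positive weights $\mu_1,\dots,\mu_n$, put $\mu(A)=\sum_{i\in A}\mu_i$ and
$$\langle G,G'\rangle_\mu=\sum_{i,j}\mu_i\mu_jG_{ij}G'_{ij},\qquad |G|_2^2=\langle G,G\rangle_\mu,\qquad |G|_1=\sum_{i,j}\mu_i\mu_j|G_{ij}|.$$
The average of column $j$ over a nonempty set $A$ is $\bar G(A,j)=\mu(A)^{-1}\sum_{i\in A}\mu_iG_{ij}$. Row averages $\bar G(i,B)$ are defined likewise.

### 2.2 Model

Let $\mathbf x=(x_1,\dots,x_n)^T$ be a generic coefficient vector. Write $\Sigma=(\sigma_{ij})$ and $\omega_{ij}=\mathbb E\,x_i^2x_j^2$. Our assumption is the following.

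**(H)** For known $\nu\in(4,8]$ and $\kappa\ge1$, and all $u\in\mathbb R^n$,
$$\big(\mathbb E|u^T\mathbf x|^\nu\big)^{4/\nu}\le\kappa\,(u^T\Sigma u)^2 .$$

An n.n.d. estimate $\widetilde\Sigma$ defines the covariance function $\sum_{i,j}\widetilde\Sigma_{ij}g_i(s)g_j(t)$. Its squared error, summed over pairs of design points, is $\|\widetilde\Sigma-\Sigma\|^2$.

The set of tapers is
$$\mathcal T=\{M\in\mathbb R^{n\times n}: M\text{ is symmetric and n.n.d., and } M_{ii}\le1\text{ for all }i\}.$$
Equivalently, $M_{ij}=u_i^Tu_j$ with $\|u_i\|\le1$. The choice $M=\mathbf 1_m\mathbf 1_m^T$ gives $M\circ S=\Pi_mS\Pi_m$.

For any real matrix $M$, the risk of $M\circ S$ is
$$R(M)=\mathbb E\|M\circ S-\Sigma\|^2=\sum_{i,j}\Big[(1-M_{ij})^2\sigma_{ij}^2+M_{ij}^2\frac{\omega_{ij}-\sigma_{ij}^2}{N}\Big].\tag{2.1}$$
The oracle risk is $R^*=\min_{M\in\mathcal T}R(M)$.

## 3 Oracle Inequality for Covariance Estimation

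### 3.1 Estimation with a fixed taper

Let $\bar R(M)$ be the right side of (2.1) with $\omega_{ij}-\sigma_{ij}^2$ replaced by $\omega_{ij}$.

**Proposition 3.1.** *Suppose that $\mathbf x$ has finite fourth moments, and let $M\in\mathcal T$. Then $M\circ S$ is n.n.d., $M\circ M\in\mathcal T$, and*
$$\bar R(M)\le R(M)+\frac{\|\Sigma\|^2}N,\qquad \sum_{i,j}M_{ij}^2\sigma_{ii}\sigma_{jj}\le N\bar R(M).$$
*If $\mathbf x$ is Gaussian, then*
$$R^*\ge\frac12\sum_{i,j}\min\Big(\sigma_{ij}^2,\frac{\sigma_{ii}\sigma_{jj}}N\Big)\ge\frac{\|\Sigma\|^2}{2N}.$$

Thus $\|\Sigma\|^2/N$ plays the role of the parametric rate.

### 3.2 Main Result

**Theorem 3.2.** *Assume (H). Let $n,N\ge1$, $\varepsilon\in(0,1]$ and $L=2\kappa\log(enN)/\varepsilon$. There is an n.n.d. estimator $\widetilde\Sigma$, depending only on the data and on $(\varepsilon,\kappa,\nu)$, such that*
$$\mathbb E\|\widetilde\Sigma-\Sigma\|^2\le(1+\varepsilon)\min_{M\in\mathcal T}\mathbb E\|M\circ S-\Sigma\|^2+L^{c}\,\frac{\|\Sigma\|^2}{N},\tag{3.1}$$
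*where $c$ depends only on $\nu$. It is computed with at most $(2nN)^{L^c}$ arithmetic operations and one eigendecomposition.*

Restricting the minimum gives the first part of the next statement. Taking $\varepsilon=1/\log(enN)$ gives the second.

**Corollary 3.3.** *Under (H),*
$$\mathbb E\|\widetilde\Sigma-\Sigma\|^2\le(1+\varepsilon)\min_{m\subset\{1,\dots,n\}}\mathbb E\|\Pi_mS\Pi_m-\Sigma\|^2+L^{c}\,\frac{\|\Sigma\|^2}{N}.$$
*Moreover, let $N\to\infty$ with $\kappa,\nu$ fixed. If $NR^*/\|\Sigma\|^2$ grows faster than every power of $\log(nN)$, the estimator with $\varepsilon=1/\log(enN)$ has risk at most $(1+o(1))R^*$.*

**Remark 3.4.** The exponent $c$ given by the proof is very large, so the interest of Theorem 3.2 is asymptotic. The estimator competes with $\mathcal T$ but need not itself be of the form $M\circ S$.

For example, let $\mathbf x$ be Gaussian with unit variances and $|\sigma_{ij}|\asymp|p(i)-p(j)|^{-r}$ for $i\neq j$, where $r>1/2$ and $p$ is an unknown permutation. Suppose that $N\le n\le N^{O(1)}$. Then $\|\Sigma\|^2\asymp n$, and Proposition 3.1 gives $NR^*/\|\Sigma\|^2\gtrsim N^{1/(2r)}$. The estimator is therefore asymptotically as good as the best taper designed with knowledge of $p$ and $\Sigma$.

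### 3.3 Gaussian processes and lower bounds

For Gaussian data with a bounded spectrum, a simpler procedure has an explicit remainder. It takes exponential time.

**Theorem 3.5.** *For $\varepsilon\in(0,1]$ there is an n.n.d. estimator such that, for every centred Gaussian law with $\|\Sigma\|_{op}\le1$,*
$$\mathbb E\|\widetilde\Sigma-\Sigma\|^2\le(1+\varepsilon)R^*+C\,\frac{n\log(en)}{\varepsilon^4N}.$$

At the cost of a larger remainder, one can minimize an unbiased risk estimate, as in [3, 19], over the whole of $\mathcal T$. This is a convex program with no tuning parameter. Let $\widehat V_{ij}$ be the unbiased sample variance of the $N$ observed products $x_ix_j$, and take
$$\widehat M\in\arg\min_{M\in\mathcal T}\Big\{\|M\circ S-S\|^2+\frac2N\langle M,\widehat V\rangle\Big\}.\tag{3.2}$$

**Theorem 3.6.** *If $\mathbf x$ is Gaussian and $N\ge2$, then*
$$\mathbb E\|\widehat M\circ S-\Sigma\|^2\le\mathbb E\min_{M\in\mathcal T}\|M\circ S-\Sigma\|^2+C\|\Sigma\|_{op}^2\frac{n^{3/2}}N\Big(1+\sqrt{\frac nN}\Big).$$

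The last result shows what cannot be improved.

**Theorem 3.7.** *In each of the following cases, for every estimator $\widehat\Sigma$ there is a centred Gaussian law with the stated properties. Write $\mathcal R=\mathbb E\|\widehat\Sigma-\Sigma\|^2$.*

*i) Let $n=2s^2$ with an integer $s\ge4$, and $N\ge n^2$. Then $\|\Sigma\|_{op}\le3$, some matrix $M$ of zeros and ones has $R(M)\le Cn^{3/2}/N$, and $\mathcal R\ge c_0n^{3/2}\log n/N$.*

*ii) Let $n=5N^2+1$, and consider a suitable non-orthogonal basis depending only on $N$. Then $\|\Sigma\|\le4$, some subset $m$ of this basis has $\mathbb E\|\Pi_mS\Pi_m-\Sigma\|^2\le C/N$, and $\mathcal R\ge c_0/\sqrt N$.*

*iii) Let $A\ge1$, $n=N^3+1$, and $N$ large enough in terms of $A$. Then $\Sigma\ne0$ and, in the orthonormal basis,*
$$\mathcal R\ge A\min_m\mathbb E\|\Pi_mS\Pi_m-\Sigma\|^2+\frac{c_0\log^2n}{A}\,\frac{\|\Sigma\|^2}N .$$

*iv) Let $A\ge1$ and $\min(n,N)$ large enough in terms of $A$. Then $\|\Sigma\|_{op}\le1$ and $\mathcal R\ge AR^*+c_0\,n\log\min(n,N)/N$.*

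By i) and ii), inequality (3.1) fails for every fixed leading constant if the multipliers are unrestricted or the basis is arbitrary. By iii), the exponent $c$ is at least 2. By iv), the remainder in Theorem 3.5 has the optimal order for fixed $\varepsilon$, large $n$ and $n\le N^{O(1)}$.

## 4 Construction of the Estimator

The risk (2.1) is linear in the squares $\sigma_{ij}^2$. Those of order $1/N$ cannot be estimated individually with useful accuracy, but their averages over suitable rectangles can. We show that these averages are all that a taper can exploit.

### 4.1 An inverse theorem for tapers

Fix weights $\mu_i>0$, numbers $\zeta_i\ge0$ and $\delta\in(0,1)$. Put
$$\theta=\tfrac12(\delta/3)^5,\qquad \eta=(\delta\theta^2/54)^4.\tag{4.1}$$
Call a set $B$ *diffuse* if $\zeta_i\le\mu(B)$ for all $i\in B$. Unions of diffuse sets are diffuse. Hence every set has a largest diffuse subset, which is found by repeatedly deleting indices that violate the condition.

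A *patch* of a matrix $G$ is a triple $(A,B,\varsigma)$, with $A,B$ nonempty and diffuse and $\varsigma=\pm1$, such that
$$\varsigma\,\bar G(A,j)\ge\eta\quad\text{for all }j\in B.$$
Let $\mathcal A(G)$ be the maximum of $\sum_k\mu(A_k)\mu(B_k)$ over families of patches with pairwise disjoint sets $A_k$. The empty family is allowed.

**Proposition 4.1.** *For every matrix $G$ with entries in $[-1,1]$, symmetric or not, and every $M\in\mathcal T$,*
$$|\langle M,G\rangle_\mu|\le\delta\big(2|G|_1+|M|_2^2\big)+\frac1\eta\Big(\mathcal A(G)+\sum_i\mu_i\zeta_i\Big).$$

### 4.2 Concentration bound for sums of squared covariances

Put $\rho_{ij}=\sigma_{ij}/\sqrt{\mu_i\mu_j}$. For a non-negative vector $\pi$, let $\varphi(\pi)=(\sum_{i,j}\pi_i\pi_j\rho_{ij}^2)^{1/2}$. Given non-negative vectors $\pi,\pi'$ and a matrix $\Psi$ with entries in $[0,1]$, consider
$$Q=\sum_{i,j}\pi_i\pi'_j\Psi_{ij}\rho_{ij}^2 .$$
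Take $k$ pairs of blocks of $m$ observations, all blocks being disjoint. For each pair, with sample covariances $S'$ and $S''$, compute $\sum_{i,j}\pi_i\pi'_j\Psi_{ij}S'_{ij}S''_{ij}/(\mu_i\mu_j)$. Let $\widehat Q$ be a median of these $k$ numbers.

**Proposition 4.2.** *Assume (H), and put $\psi=\kappa\varphi(\pi)\varphi(\pi')/m$. With probability at least $1-e^{-k/8}$,*
$$|\widehat Q-Q|\le3\sqrt{\psi(\psi+Q)}.$$

### 4.3 The procedure

Let $\varepsilon\le1/2$. Define
$$\ell=\lceil40\log(enN)\rceil,\qquad K=\frac{144\kappa\ell}\varepsilon,\qquad\delta=\frac{\varepsilon}{2K},$$
then $\eta$ by (4.1), and then, in this order,
$$T=\Big\lceil\frac{256}{\delta^2\eta^4}\Big\rceil,\quad H=\frac{24\kappa T\ell}\varepsilon,\quad q=\Big\lceil4\Big(\frac{40H}\eta\Big)^4\Big\rceil,\quad\gamma=\Big(\frac\eta{160qH}\Big)^2,\quad\Lambda=\frac1{\delta\eta\gamma^4}.$$
These numbers and their inverses are bounded by a fixed power of $L$. Put also
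$$h=\sqrt{\frac K{9N}},\qquad m_0=\Big\lceil\frac{\varepsilon N}{4\ell}\Big\rceil,\qquad m_1=\Big\lceil\frac{\kappa N}H\Big\rceil,\qquad m_2=\Big\lceil\frac{\kappa N}{qH}\Big\rceil.$$
We return $\widetilde\Sigma=0$ unless
$$h\le\gamma\qquad\text{and}\qquad16\kappa\, m_0^{4/\nu-1}\le\varepsilon.\tag{4.2}$$
The first condition implies $N\ge200qH$.

Reserve disjoint parts of the sample as follows:

- $\ell$ pilot blocks of size $m_0$;
- $T+1$ *short batches*, each made of $\ell$ pairs of blocks of size $m_1$;
- $T$ *long batches*, each made of $q\ell$ pairs of blocks of size $m_2$.

Each rounding at most doubles a block size, so at most $\varepsilon N$ observations are reserved. Let $S^\star$ be the sample covariance of the others.

**Step 1: pilot estimates.** Let $\hat\sigma_{ij}$ and $\hat\omega_{ij}$ be medians of the pilot block means of $x_ix_j$ and $x_i^2x_j^2$. Put $\mu_i=2\hat\sigma_{ii}$. Indices with $\mu_i=0$ are discarded and receive multiplier zero. Set
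$$\hat\rho_{ij}=\frac{\hat\sigma_{ij}}{\sqrt{\mu_i\mu_j}},\qquad v_{ij}=\frac{\hat\omega_{ij}}{\mu_i\mu_j}+\varepsilon,\qquad\zeta_i=\gamma^{-2}\mu\{j:|\hat\rho_{ij}|>2\gamma\}.$$
Let $\Omega=\{(i,j):|\hat\rho_{ij}|\le2h\}$. The unknown matrix to be approximated is
$$b_{ij}=\frac NK\,\rho_{ij}^2\,\mathbf 1_\Omega(i,j).$$
Below, weighted sums of entries of $b$ are estimated as in Section 4.2, after multiplication by $N/K$. For a known matrix $a$, sums of entries of $b-a$ are estimated by subtracting the known part.

To a matrix $a$ with non-negative entries we attach the multiplier
$$W(a)_{ij}=\frac{Ka_{ij}}{Ka_{ij}+v_{ij}}\ \text{ on }\Omega,\qquad W(a)_{ij}=1\ \text{ off }\Omega,$$
and the matrix $\Psi(a)=(2W(a)-W(a)\circ W(a))\circ\mathbf 1_\Omega$.

**Step 2: a bound on the mass.** On one short batch, estimate $|b|_1$ and $\|\Sigma\|^2=\sum\mu_i\mu_j\rho_{ij}^2$. Let $\beta$ be twice the positive part of the resulting estimate of
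$$\beta_*=|b|_1+\Lambda\|\Sigma\|^2.$$
Let $P$ be the projection, for the norm $|\cdot|_2$, onto $\mathcal K=\{a:0\le a\le\mathbf 1_\Omega\text{ entrywise},\ |a|_1\le\beta\}$.

**Step 3: iteration.** Start from $a^1=0$. Round $t=1,\dots,T$ uses a new short batch and a new long batch. Write $G=b-a^t$.

Estimate $\langle\Psi(a^t),G\rangle_\mu$ on the short batch. If the estimate is below $-2\delta\beta$, put $a^{t+1}=P(a^t-\delta^2\Psi(a^t))$. We call this a calibration step. Otherwise proceed as follows.

1. For every $q$-tuple $z$ of indices and every $j$, estimate $q^{-1}\sum_lG_{z_lj}$ on the short batch. For $\varsigma=\pm1$, take the set of $j$ for which $\varsigma$ times this estimate is at least $3\eta/4$. Let $B(z,\varsigma)$ be its largest diffuse subset.
2. For every row $i$ and every nonempty $B(z,\varsigma)$, estimate $\varsigma\bar G(i,B(z,\varsigma))$ on the long batch. Row $i$ *accepts* this signed set if the estimate is at least $3\eta/16$.
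3. Let row $i$ of $\Delta$ be $\varsigma\mathbf 1_B$, where $(B,\varsigma)$ has the largest $\mu(B)$ among the signed sets accepted by $i$. If there is none, the row is zero. Put $a^{t+1}=P(a^t+\eta\Delta/8)$.

**Step 4: output.** Let $\overline W=T^{-1}\sum_{t=1}^TW(a^t)$. The estimator $\widetilde\Sigma$ is the Frobenius projection of $\overline W\circ S^\star$ onto the symmetric n.n.d. matrices.

**Proposition 4.3.** *Assume (H), (4.2) and $\Sigma\neq0$. With probability at least $1-1/(nN)$, the following statements hold.*

*a) Only coordinates that vanish almost surely are discarded. For the others,*
$$\sigma_{ii}\le\mu_i\le3\sigma_{ii},\qquad|\hat\rho_{ij}-\rho_{ij}|\le h,\qquad0\le v_{ij}-\frac{\omega_{ij}}{\mu_i\mu_j}\le2\varepsilon.$$

*b) $\beta_*\le\beta\le3\beta_*$ and $b\in\mathcal K$.*

*c) For all but at most $\delta T$ rounds, $G=b-a^t$ satisfies*
$$\langle\Psi(a^t),G\rangle_\mu\ge-3\delta\beta,\qquad|\langle M,G\rangle_\mu|\le\delta(6\beta+|M|_2^2)\quad\text{for all }M\in\mathcal T.\tag{4.3}$$

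## 5 Appendix

We use the following consequence of Hoeffding's inequality. If each of $k$ independent variables lies in a given interval with probability at least $3/4$, then their median does so with probability at least $1-e^{-k/8}$.

### 5.1 Proofs of preliminary results

**Proof of Proposition 3.1.** The first two assertions follow from Schur's product theorem. The bound on $\bar R$ follows from $|M_{ij}|\le1$. Since $M\circ M$ is n.n.d., Jensen's inequality gives
$$\sum_{i,j}M_{ij}^2\sigma_{ii}\sigma_{jj}\le\mathbb E\sum_{i,j}M_{ij}^2x_i^2x_j^2\le N\bar R(M).$$
For Gaussian data, $\omega_{ij}-\sigma_{ij}^2\ge\sigma_{ii}\sigma_{jj}\ge\sigma_{ij}^2$. It remains to apply, term by term, the identity
$$\min_w\{(1-w)^2y+w^2y'\}=\frac{yy'}{y+y'}\qquad(y,y'\ge0,\ y+y'>0),\tag{5.1}$$
in which the minimum is attained at $w=y/(y+y')$. ∎

**Proof of Proposition 4.1.** Write $M_{ij}=u_i^Tu_j$ with $\|u_i\|\le1$. Put
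$$w_i=\sum_j\mu_j\big(|G_{ij}|+|G_{ji}|+M_{ij}^2\big),\qquad \mathcal W=\sum_i\mu_iw_i=2|G|_1+|M|_2^2.$$

*Removal of the patches.* Choose patches $(A_k,B_k,\varsigma_k)$ successively. Each one maximizes $\mu(B_k)$ among the patches whose row set avoids the earlier row sets, and we stop when none remains. Put $r_i=\mu(B_k)$ for $i\in A_k$, and $r_i=0$ for the other indices. Then $\sum_i\mu_ir_i\le\mathcal A(G)$.

Every patch $(A,B,\varsigma)$ has a row $i\in A$ with $r_i\ge\mu(B)$. Indeed, $A$ meets some $A_k$, and for the first such $k$ the patch was eligible at step $k$.

Let $I=\{i:r_i+\zeta_i<\eta w_i\}$. Pairs with an index outside $I$ contribute to $|\langle M,G\rangle_\mu|$ at most
$$\sum_{i\notin I}\mu_iw_i\le\eta^{-1}\Big(\mathcal A(G)+\sum_i\mu_i\zeta_i\Big).$$
We show that $I\times I$ contributes at most $\delta\mathcal W$.

*Rectangles.* Fix $s>0$ and let $I(s)=\{i\in I:w_i\le s\}$. We claim that, for $A,B\subset I(s)$,
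$$|\langle\mathbf 1_{A\times B},G\rangle_\mu|\le\eta\mu(A)\mu(B)+\eta s^2.\tag{5.2}$$
If $\mu(A)<\eta s$, the left side is at most $s\mu(A)$. Otherwise $A$ is diffuse. Fix $\varsigma$ and let $B'=\{j\in B:\varsigma\bar G(A,j)\ge\eta\}$. If $\mu(B')\ge\eta s$, then $(A,B',\varsigma)$ is a patch all of whose rows have $r_i<\eta s\le\mu(B')$, which is impossible. Hence the columns of $B'$ contribute at most $\eta s^2$ to $\varsigma\langle\mathbf 1_{A\times B},G\rangle_\mu$. The other columns contribute at most $\eta\mu(A)\mu(B)$. This proves (5.2).

Let $y,y'\in[-1,1]^n$ be supported in $I(s)$. Writing $y=\int_0^1(\mathbf 1_{\{y>t\}}-\mathbf 1_{\{y<-t\}})\,dt$, and likewise for $y'$, we obtain
$$|\langle yy'^T,G\rangle_\mu|\le\eta\Big(\sum_i\mu_i|y_i|\Big)\Big(\sum_j\mu_j|y'_j|\Big)+4\eta s^2.\tag{5.3}$$

*One scale.* Let $A,B\subset I(s)$ and $Y_j=\sum_{i\in A}\mu_iG_{ij}u_i$. Then
$$\sum_{j\in B}\mu_j\|Y_j\|^2=\sum_{z\in A}\mu_z\sum_{i\in A,\,j\in B}\mu_i\mu_jM_{iz}G_{zj}G_{ij}.$$
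The terms with $|M_{iz}|\le\sqrt\eta$ total at most $\sqrt\eta\,s^2\mu(B)$. For the others, fix $z$ and apply (5.3) with
$$y_i=M_{iz}\mathbf 1\{i\in A,\ |M_{iz}|>\sqrt\eta\},\qquad y'_j=G_{zj}\mathbf 1\{j\in B\}.$$
The two sums in (5.3) are at most $s/\sqrt\eta$ and $s$. These terms therefore total at most $5\sqrt\eta\,s^2\mu(A)$. By the Cauchy–Schwarz inequality,
$$|\langle M\circ\mathbf 1_{A\times B},G\rangle_\mu|\le\sum_{j\in B}\mu_j\|Y_j\|\le3\eta^{1/4}s\,\big(\mu(A)+\mu(B)\big).\tag{5.4}$$

*Neighbouring scales.* Partition $I$ into the sets $I_k=\{i\in I:\theta^{k+1}<w_i\le\theta^k\}$, $k\in\mathbb Z$. When $|k-k'|\le1$, apply (5.4) to $I_k\times I_{k'}$ with $s=\theta^{\min(k,k')}$. On both sets $s\le\theta^{-2}w_i$, and each set occurs six times in all. The total is at most $18\eta^{1/4}\theta^{-2}\mathcal W=\delta\mathcal W/3$.

*Distant scales.* Among the remaining pairs, those with $|M_{ij}|\le\delta/3$ contribute at most $\delta\mathcal W/3$. Each of the others has the form $(i,j)$ or $(j,i)$, with $j$ in
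$$D_i=\{j:w_j\le\theta w_i,\ |M_{ij}|>\delta/3\}.$$
Put $\Gamma=\sum_{j\in D_i}\mu_ju_ju_j^T$. Then
$$(\delta/3)^4\mu(D_i)^2\le(u_i^T\Gamma u_i)^2\le\|\Gamma\|^2=\sum_{j,j'\in D_i}\mu_j\mu_{j'}M_{jj'}^2\le\theta w_i\,\mu(D_i).$$
These pairs thus contribute at most $2\sum_i\mu_i\mu(D_i)\le2(3/\delta)^4\theta\mathcal W=\delta\mathcal W/3$. ∎

### 5.2 Proofs of main results

**Proof of Proposition 4.3.** Each estimate used below concerns a quantity that is fixed given the earlier batches, so Proposition 4.2 applies conditionally. We add up the failure probabilities at the end.

*Part a).* By Chebyshev's inequality, a pilot block mean of $x_ix_j$ is within $h\sqrt{\sigma_{ii}\sigma_{jj}}$ of its expectation with probability at least $3/4$.

The von Bahr–Esseen inequality [23] states that $\mathbb E|\sum\xi_k|^p\le2\sum\mathbb E|\xi_k|^p$ for independent centred variables and $1\le p\le2$. Take $p=\nu/4$, and note that $x_i^2x_j^2$ has $L_p$ norm at most $\kappa\sigma_{ii}\sigma_{jj}$. Its block mean then has mean absolute error at most $4\kappa m_0^{4/\nu-1}\sigma_{ii}\sigma_{jj}\le\varepsilon\sigma_{ii}\sigma_{jj}/4$. Markov's inequality and the median bound give a).

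Part a) has three consequences. First, $0\le b\le\mathbf 1_\Omega$. Second, since $h\le\gamma$,
$$\sum_i\mu_i\zeta_i\le\gamma^{-4}\|\Sigma\|^2.\tag{5.5}$$
Third, let $B$ be nonempty and diffuse, and let $\mu_B$ be $\mu$ restricted to $B$ and normalized. Pairs with $|\hat\rho_{ij}|>2\gamma$ have $\mu_B\otimes\mu_B$-probability at most $\gamma^2$, and the other pairs have $|\rho_{ij}|\le3\gamma$. Hence
$$\varphi(\mu_B)^2\le10\gamma^2.\tag{5.6}$$

Write $\phi=\varphi(\pi)\varphi(\pi')$. By Proposition 4.2, a short batch estimates $\sum\pi_i\pi'_j\Psi_{ij}b_{ij}$ with error at most
$$3H\Big[\phi\Big(\phi+\sum_{i,j}\pi_i\pi'_jb_{ij}\Big)\Big]^{1/2}.\tag{5.7}$$
For probability vectors $\pi,\pi'$ this is at most $5H\sqrt{\phi}$, and each factor of $\phi$ is at most one. For a long batch, replace $H$ by $qH$.

*Part b).* For $\pi=\pi'=\mu$ we have $\phi=\|\Sigma\|^2$, and (5.7) is at most $3H\beta_*/\sqrt\Lambda\le\delta\beta_*$. Since $m_1\ge200\kappa$, Proposition 4.2 also estimates $\|\Sigma\|^2$ within $\|\Sigma\|^2/4$. Thus $\beta_*$ is estimated within $\beta_*/2$, which proves b).

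*Part c).* We follow the potential $|b-a^t|_2^2$, which starts at most at $\beta$. Since $b$ lies in the convex set $\mathcal K$, the projection $P$ cannot increase it. In every round, $|G_{ij}|\le1$ and $|G|_1\le2\beta$.

Write $\Psi=\Psi(a^t)$. As in b), the estimate of $\langle\Psi,G\rangle_\mu$ has error at most $\delta\beta$. Since $v_{ij}\ge\varepsilon$,
$$|\Psi|_2^2\le|\Psi|_1\le2K\beta/\varepsilon=\beta/\delta.$$
At a calibration step, $\langle\Psi,G\rangle_\mu\le-\delta\beta$, so the potential decreases by at least $2\delta^3\beta-\delta^4|\Psi|_2^2\ge\delta^3\beta$. At any other step, the first inequality of (4.3) holds. We show that the potential then decreases by at least $\eta^3\mathcal A(G)/256$.

Fix a family of patches attaining $\mathcal A(G)$, and let $(A,B,\varsigma)$ be one of them. Draw $z_1,\dots,z_q$ independently from $\mu_A$, and let $\pi$ be their empirical distribution. By (5.6),
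$$\mathbb E\varphi(\pi)^2\le1/q+10\gamma^2\le2/q.$$
By Hoeffding's inequality, outside an event of probability $2ne^{-q\eta^2/128}<1/2$,
$$\max_j\Big|q^{-1}\sum_lG_{z_lj}-\bar G(A,j)\Big|\le\eta/8.$$
Hence some tuple $z$ satisfies both this bound and $\varphi(\pi)^2\le4/q$. Fix such a tuple before seeing the short batch. Its $n$ estimates have errors at most $5H(4/q)^{1/4}\le\eta/8$. We need no accuracy for the other tuples.

Put $\widehat B=B(z,\varsigma)$. Every column of $B$ passes the threshold and $B$ is diffuse, so $B\subset\widehat B$. Also $\varsigma\bar G(A,j)\ge\eta/2$ on $\widehat B$. As $|G_{ij}|\le1$, the rows $i\in A$ with $\varsigma\bar G(i,\widehat B)\ge\eta/4$ have total weight at least $\eta\mu(A)/4$.

By (5.6) and (5.7), all estimates on the long batch have errors at most $10qH\sqrt\gamma=\eta/16$. The rows just described therefore accept $(\widehat B,\varsigma)$. Moreover, every accepted signed set has true signed average at least $\eta/8$. Since the row sets of the patches are disjoint,
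$$|\Delta|_2^2\ge\frac\eta4\,\mathcal A(G),\qquad\langle G,\Delta\rangle_\mu\ge\frac\eta8\,|\Delta|_2^2.$$
The potential decreases by at least $\eta^2|\Delta|_2^2/64\ge\eta^3\mathcal A(G)/256$, as claimed.

Call a round bad if it is a calibration step or if $\mathcal A(G)>\delta\eta\beta$. Each bad round decreases the potential by at least $\delta\eta^4\beta/256$, so there are at most $\delta T$ of them. In the other rounds, Proposition 4.1, inequality (5.5) and $\beta\ge\Lambda\|\Sigma\|^2$ give
$$|\langle M,G\rangle_\mu|\le\delta(4\beta+|M|_2^2)+\delta\beta+\delta\beta.$$

*Failure probability.* Steps 1 and 2 use at most $2n^2+2$ estimates. Each round needs the accuracy of at most $n^2+1$ short estimates. Each of these fails with probability at most $(enN)^{-5}$. Each round also uses at most $2n^{q+1}$ long estimates, each failing with probability at most $(enN)^{-5q}$. Since $T\le N$, the total is at most $1/(nN)$. ∎

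**Proof of Theorem 3.2.** We prove (3.1) with $1+C\varepsilon$ in place of $1+\varepsilon$. Running the procedure with a constant fraction of $\varepsilon$ then gives the statement. The case $\Sigma=0$ is trivial. If (4.2) fails, then $N\le L^c$ and the zero estimator satisfies (3.1).

Work on the event of Proposition 4.3. Let $M\in\mathcal T$ attain $R^*$, and put $r=N\bar R(M)$. Define
$$f(W)=\sum_{i,j}\mu_i\mu_j\big[(1-W_{ij})^2N\rho_{ij}^2+W_{ij}^2v_{ij}\big].$$
This function is convex, and $NR(W)\le f(W)$ for every $W$. By Proposition 3.1 and a),
$$|M|_2^2\le9r,\qquad f(M)\le(1+18\varepsilon)r.$$
The inequality $1\le2(1-w)^2+2w^2$ gives $|b|_1\le2r+2|M|_2^2\le20r$. Hence
$$\beta\le60r+3\Lambda\|\Sigma\|^2.$$

Off $\Omega$ we have $N\rho_{ij}^2>Nh^2\ge v_{ij}/\varepsilon$, because $v_{ij}\le2\kappa$. By (5.1), the multiplier 1 minimizes the corresponding term of $f$ up to a factor $1+\varepsilon$.

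On $\Omega$ we have $N\rho_{ij}^2=Kb_{ij}$, and $W(a)_{ij}$ minimizes $(1-w)^2Ka_{ij}+w^2v_{ij}$. Comparing it with $w=M_{ij}$ and summing gives
$$f(W(a))\le(1+\varepsilon)f(M)+K\big\langle2M-M\circ M-\Psi(a),\,b-a\big\rangle_\mu.$$

For a round satisfying (4.3), apply (4.3) to both $M$ and $M\circ M$. The last inner product is then at most $\delta(21\beta+3|M|_2^2)$. For any round it is at most $4|b-a^t|_1\le8\beta$. Averaging over $t$ and using $K\delta=\varepsilon/2$, we obtain
$$f(\overline W)\le(1+\varepsilon)f(M)+\frac\varepsilon2\big(29\beta+3|M|_2^2\big)\le(1+C\varepsilon)NR^*+C\Lambda\|\Sigma\|^2.$$

The matrix $S^\star$ is independent of $\overline W$ and uses at least $(1-\varepsilon)N$ observations. So the conditional risk of $\overline W\circ S^\star$ is at most $f(\overline W)/((1-\varepsilon)N)$.

On the exceptional event, the entries of $\overline W$ still lie in $[0,1]$. The conditional risk is then at most $\|\Sigma\|^2+2\kappa(\mathrm{Tr}\,\Sigma)^2/N\le3\kappa n\|\Sigma\|^2$. This event therefore contributes at most $3\kappa\|\Sigma\|^2/N$. The final projection does not increase the loss, and (3.1) follows.

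Finally, $P$ subtracts a constant from all entries and clips them, so each of the $T$ rounds costs $n^q(2nN)^{O(1)}$ operations. ∎

In the next two proofs we use a standard bound for Gaussian quadratic forms [9, Example 2.12]. If $\|\Sigma\|_{op}\le1$ and $A$ is symmetric, then for $t>0$,
$$\mathbb P\Big(|\langle A,S-\Sigma\rangle|>2\|A\|\sqrt{t/N}+2\|A\|_{op}\,t/N\Big)\le2e^{-t}.\tag{5.8}$$

**Proof of Theorem 3.5.** It is again enough to obtain the constant $1+C\varepsilon$ for $\varepsilon\le1/4$. If $\varepsilon N<2$, return zero.

Raising the diagonal of an optimal taper to one increases its risk by at most $2n/N$. Call the result $M$, so that $M_{ij}=u_i^Tu_j$ with unit vectors $u_i$. We use sign rounding [16]. For a standard Gaussian vector $\xi$, the product of the signs of $u_i^T\xi$ and $u_j^T\xi$ has mean $\frac2\pi\arcsin M_{ij}$. Take $D=\lceil C\varepsilon^{-2}\log(en)\rceil$ independent copies. Hoeffding's inequality yields $s_1,\dots,s_n\in\{\pm1\}^D$ such that
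$$M'_{ij}=\sin\Big(\frac{\pi\, s_i^Ts_j}{2D}\Big)$$
is within $\varepsilon$ of $M_{ij}$ for all $i,j$.

Let $M''_{ij}$ be $(M'_{ij}-\varepsilon)/(1-2\varepsilon)$, clipped to $[0,1]$. Then
$$M''_{ij}\le\frac{|M_{ij}|}{1-2\varepsilon},\qquad1-M''_{ij}\le\frac{1-M_{ij}}{1-2\varepsilon},$$
so $R(M'')\le(1-2\varepsilon)^{-2}R(M)$. The matrix $M''$ belongs to a fixed list of at most $2^{nD}$ matrices.

We select from this list by hold-out, as in [18]. Set aside $N_0=\lfloor\varepsilon N\rfloor$ observations, with sample covariance $S^0$. Apply each listed multiplier to the sample covariance of the other observations, and project onto $\{0\preceq\Gamma\preceq I\}$. Among these candidates $\Gamma_k$, choose the one closest to $S^0$.

With $A_k=\Gamma_k-\Sigma$, we have $\|A_k\|_{op}\le1$ and
$$\|A_{\hat k}\|^2\le\|A_k\|^2+2\langle A_{\hat k}-A_k,S^0-\Sigma\rangle.$$
By (5.8), with probability at least $1-2^{nD+1}e^{-t}$, all $k$ satisfy
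$$2|\langle A_k,S^0-\Sigma\rangle|\le\varepsilon\|A_k\|^2+\frac{8t}{\varepsilon N_0}.$$
Integrating in $t$ gives
$$(1-\varepsilon)\mathbb E\|A_{\hat k}\|^2\le\frac{1+\varepsilon}{1-\varepsilon}R(M'')+\frac{CnD}{\varepsilon^2N}.\qquad∎$$

**Proof of Theorem 3.6.** By scaling, assume $\|\Sigma\|_{op}=1$. Put $U=S-\Sigma$, $Y=U\circ U-\widehat V/N$ and $\mathcal L(M)=\|M\circ S-\Sigma\|^2$. The criterion in (3.2) equals
$$\mathcal L(M)+\|U\|^2+2\langle\Sigma-M\circ\Sigma,U\rangle-2\langle M,Y\rangle.\tag{5.9}$$
We have $\mathbb E\|U\|^2\le2n^2/N$. Put $\chi=\sqrt{n/N}+n/N$. By (5.8), for any $81^n$ or fewer fixed matrices of Frobenius norm at most one,
$$\mathbb E\max_A\langle A,U\rangle^2\le C\chi^2.\tag{5.10}$$

*The linear term.* Consider the seminorm and the bilinear form
$$p(z)=\Big(\sum_{i,j}\sigma_{ij}^2(z_i-z_j)^4\Big)^{1/4},\qquad \mathcal B(z,z')=\sum_{i,j}\sigma_{ij}U_{ij}(z_i-z_j)(z'_i-z'_j).$$
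The form vanishes when either argument is in the kernel of $p$. Modulo that kernel, the unit ball of $p$ has a $1/4$-net of size at most $9^n$. The norm $Z_0$ of $\mathcal B$ is at most twice its maximum in absolute value on pairs from this net. The Cauchy–Schwarz inequality and (5.10) give $\mathbb EZ_0^2\le C\chi^2$.

Given $M\in\mathcal T$, let $z$ be a centred Gaussian vector with unit variances and off-diagonal covariances $M_{ij}$. For $i\ne j$,
$$\mathbb E_z(z_i-z_j)^2=2(1-M_{ij}),\qquad\mathbb E_z(z_i-z_j)^4=12(1-M_{ij})^2.$$
Average the inequality $|\mathcal B(z,z)|\le Z_0\,p(z)^2$ over $z$, and treat the diagonal by Cauchy–Schwarz. With $Z_1=\sqrt3Z_0+\|\mathrm{diag}\,U\|$, this gives, for all $M\in\mathcal T$,
$$|\langle\Sigma-M\circ\Sigma,U\rangle|\le Z_1\|\Sigma-M\circ\Sigma\|\le Z_1\big(\sqrt{\mathcal L(M)}+\|U\|\big),\qquad\mathbb EZ_1^2\le C\chi^2.$$

*The quadratic term.* The matrix $Y$ is the average of $U'\circ U''$ over all splits of the sample into parts of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Here $U'$ and $U''$ are the errors of the two sample covariances. As in [22], we use Grothendieck's inequality, in the form
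$$\sup_{M\in\mathcal T}|\langle M,A\rangle|\le2\max_{z,z'\in\{\pm1\}^n}z^TAz'.$$
Condition on $U''$ and apply (5.10) to $U'$, with the matrices $(z_iz'_jU''_{ij})/\|U''\|$. It follows that $Z_2=\sup_{M\in\mathcal T}|\langle M,Y\rangle|$ satisfies $\mathbb EZ_2\le C\chi n/\sqrt N$.

*Conclusion.* Let $D=\mathcal L(\widehat M)-\min_{\mathcal T}\mathcal L$. Since $\min_{\mathcal T}\mathcal L\le\|U\|^2$, identity (5.9) gives
$$D\le8Z_1\|U\|+2Z_1\sqrt D+4Z_2.$$
Thus $D\le16Z_1\|U\|+4Z_1^2+8Z_2$. As $\chi\le2n/\sqrt N$, we get $\mathbb ED\le C\chi n/\sqrt N$. ∎

**Proof of Theorem 3.7.** All four cases use one construction. Let $\mathbf x=(y,\Theta y+\tau\xi)$, where $y\in\mathbb R^d$ and $\xi\in\mathbb R^{d'}$ are independent standard Gaussian vectors. Append zero coordinates if needed. Then $\Theta$ is a block of $\Sigma$, and
$$\Sigma=FF^T+\tau^2\,\mathrm{diag}(0,I_{d'}),\qquad F=\begin{pmatrix}I_d\\ \Theta\end{pmatrix}.$$

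Fix $k$ disjoint groups of $s\ge4$ entries of $\Theta$. In each group, choose one entry uniformly and independently, and give it the value $\alpha=\tau\sqrt{\log s/(4N)}$. All other entries are zero.

Moving the chosen entry within one group gives Kullback–Leibler divergence $N\alpha^2/\tau^2=(\log s)/4$. By Fano's inequality, any rule misidentifies this entry with probability at least $1/4$, even given the other groups. A wrong nearest-point decision implies a squared error of at least $\alpha^2/2$ on that group. Hence the average of $\mathcal R$ over $\Theta$ is at least
$$\frac{k\alpha^2}8=\frac{\|\Theta\|^2}8=\frac{k\tau^2\log s}{32N}.\tag{5.11}$$
We also use the Gaussian bound $\mathbb E\|\Pi(S-\Sigma)\Pi\|^2\le2(\mathrm{Tr}\,\Pi\Sigma)^2/N$ for orthogonal projections $\Pi$.

*i)* Take $d=d'=s^2$ and $\tau=1$. Cut each row of $\Theta$ into $s$ groups, so that $k=s^3$. Then $\|\Theta\|\le1$ and $\|\Sigma\|_{op}\le3$. Keeping the diagonal and the nonzero entries of $\Theta$ and $\Theta^T$ has risk at most $8(n+2k)/N+\|\Theta\|^4\le Ck/N$. Now apply (5.11).

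*ii)* Take $d=1$, $s=4$, $k=N^2$, $d'=4k$ and $\tau^2=N^{-3/2}$, and append $k$ zero coordinates. Then $\|\Sigma\|\le4$, and (5.11) is of order $N^{-1/2}$.

Denote the coordinate vectors by $e_0$, by $e_{lj}$ for $l\le k$ and $j\le4$, and by $f_l$ for the appended coordinates. Use the basis
$$e_0-\lambda\alpha\sum_lf_l,\qquad e_{lj}+\lambda f_l,\qquad f_l .$$
Let $m$ consist of the first vector and the $k$ vectors $e_{lj}+\lambda f_l$ at the chosen entries. Its span contains $F$. As $\lambda\to\infty$, this span converges to that of $F,f_1,\dots,f_k$.

For the limit space, the squared bias is at most $4k\tau^4=4/N$. The variance term is at most $2(\|F\|^2+\tau^2)^2/N\le18/N$. There are finitely many $\Theta$, so one large $\lambda$ works for all of them.

*iii)* Take $d=1$, $s=N$, $k=N^2$, $d'=N^3$ and $\tau^2=t/k$, where $t=\log N/(1216A)$. For large $N$ we have $t\ge1$, $\|\Theta\|\le1$ and $\|\Sigma\|\le3$. The support of $F$ is a subset with risk at most
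$$d'\tau^4+2(2+t)^2/N\le19t^2/N.$$
Subtracting $A$ times this from (5.11) leaves $t\log N/(64N)$.

*iv)* Take $\tau=1$, $s=\lfloor\min(n/2,\sqrt N)\rfloor$ and $k=d=d'=s\lfloor n/(2s)\rfloor\ge n/4$. Let $\Theta$ be block-diagonal with $s\times s$ blocks, the groups being the rows of these blocks. Then $\|\Theta\|_{op}^2\le s\alpha^2\le1$, so $\|\Sigma\|_{op}\le3$.

After a permutation, $\Sigma$ is block-diagonal with one nonzero block for each coordinate of $y$. The size of such a block is distributed as $1+\mathrm{Bin}(s,1/s)$, whose second moment is at most 5. The corresponding block taper has no bias, so the average of $R^*$ over $\Theta$ is at most $40d/N$. When $\log s\ge2560A$, (5.11) shows that the average of $\mathcal R-AR^*$ is at least $d\log s/(64N)$. Dividing $\mathbf x$ by $\sqrt3$ completes the proof. ∎

### 5.3 Proof of the concentration inequality

**Proof of Proposition 4.2.** Put $y=(x_i\sqrt{\pi_i/\mu_i})_i$ and $y'=(x_j\sqrt{\pi'_j/\mu_j})_j$. The matrix $\Gamma=\mathbb Eyy^T$ has Frobenius norm $\varphi(\pi)$. Let $(\tilde y,\tilde y')$ be an independent copy of $(y,y')$. By (H), and by Minkowski's inequality in an eigenbasis of $\Gamma$,
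$$\mathbb E(y^T\tilde y)^4\le\kappa\,\mathbb E(y^T\Gamma y)^2\le\kappa^2\varphi(\pi)^4.$$
The analogous bound holds for $y'$.

The covariance matrix $\Phi$ of $y\otimes y'$ is dominated by its second moment matrix. Therefore
$$\|\Phi\|^2\le\mathbb E\big[(y^T\tilde y)^2(y'^T\tilde y')^2\big]\le\kappa^2\varphi(\pi)^2\varphi(\pi')^2=m^2\psi^2.$$

Let $\bar y=\mathbb E(y\otimes y')$, and let $D$ be the diagonal matrix with entries $\Psi_{ij}$, so that $Q=\bar y^TD\bar y$. The statistic from one pair of blocks is $(\bar y+\xi)^TD(\bar y+\xi')$, where $\xi$ and $\xi'$ are independent and centred, with covariance $\Phi/m$. It has mean $Q$ and variance
$$\frac{\mathrm{Tr}(D\Phi D\Phi)}{m^2}+\frac{2\,\bar y^TD\Phi D\bar y}m\le\psi^2+2\psi Q.$$
Chebyshev's inequality and the median bound give the result. ∎

## References

[1] S. Arora, D. Karger and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. System Sci.* 58, 1999.

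[2] I. Balla, L. Hambardzumyan and I. Tomon. Factorization norm and Zarankiewicz problems. Preprint, 2025.

[3] R. Beran and L. Dümbgen. Modulation of estimators and confidence sets. *Ann. Statist.* 26, 1998.

[4] P. J. Bickel and E. Levina. Covariance regularization by thresholding. *Ann. Statist.* 36, 2008.

[5] J. Bigot, R. Biscay, J.-M. Loubes and L. Muñiz. Nonparametric estimation of covariance functions by model selection. arXiv:0909.5168, 2009.

[6] J. Bigot, R. Biscay, J.-M. Loubes and L. Muñiz-Alvarez. Group Lasso estimation of high-dimensional covariance matrices. *J. Mach. Learn. Res.* 12, 2011.

[7] Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* 26, 2006.

[8] R. Biscay, H. Lescornel and J.-M. Loubes. Adaptive covariance estimation with model selection. arXiv:1203.0107, 2012.

[9] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

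[10] T. T. Cai and W. Liu. Adaptive thresholding for sparse covariance matrix estimation. *J. Amer. Statist. Assoc.* 106, 2011.

[11] T. T. Cai, C.-H. Zhang and H. H. Zhou. Optimal rates of convergence for covariance matrix estimation. *Ann. Statist.* 38, 2010.

[12] D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81, 1994.

[13] D. P. Foster and E. I. George. The risk inflation criterion for multiple regression. *Ann. Statist.* 22, 1994.

[14] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.

[15] R. Furrer and T. Bengtsson. Estimation of high-dimensional prior and posterior covariance matrices in Kalman filter variants. *J. Multivariate Anal.* 98, 2007.

[16] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* 42, 1995.

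[17] P. Gopalan, L. Hu, M. P. Kim, O. Reingold and U. Wieder. Loss minimization through the lens of outcome indistinguishability. *ITCS*, 2023.

[18] V. Koltchinskii, K. Lounici and A. B. Tsybakov. Estimation of low-rank covariance function. arXiv:1504.03009, 2015.

[19] H. Lescornel, J.-M. Loubes and C. Chabriac. Unbiased risk estimation method for covariance estimation. arXiv:1112.4735, 2011.

[20] P. Rigollet and A. B. Tsybakov. Estimation of covariance matrices under sparsity constraints. arXiv:1205.1210, 2012.

[21] J. Schäfer and K. Strimmer. A shrinkage approach to large-scale covariance matrix estimation and implications for functional genomics. *Stat. Appl. Genet. Mol. Biol.* 4, 2005.

[22] N. Srebro and A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.

[23] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* 36, 1965.
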